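# Decentralized Federated Learning in Function Space at Polylogarithmic Cost for All Separable Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFun is a framework for decentralized federated learning in which clients solve regularized learning problems in a Hilbert space of hypotheses. Its convergence rate is known for commuting quadratic risks with a spectral gap, and the guaranteed number of rounds needed to come within $\varepsilon$ of the consensus optimum grows at least like $1/\varepsilon$. We show that the same local learning problems, solved along a geometric schedule of regularization strengths, give polylogarithmic cost for every separable convex risk. With $n$ clients and aggregate condition number $\kappa$, our method converges to the exact consensus optimum using $O(n\log\kappa\log(\kappa/\varepsilon))$ local calls and model transmissions on any connected graph. With no smoothness, no spectral gap, and even no minimizer, $O(n\log^2(1/\varepsilon))$ suffice for accuracy $\varepsilon$ in risk. A parallel version needs $\sqrt\tau$ rounds up to logarithms, where $\tau$ is the commute time of the graph. Among span methods, the number of calls is optimal up to a constant at high accuracy, and the number of rounds is optimal up to logarithms on standard networks.

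## 1 Introduction

In decentralized federated learning, clients keep their data and train a common predictor by exchanging messages with their neighbors. Enforcing agreement between the predictors themselves, instead of between their parameters, accommodates non-parametric learners and makes the usual losses convex.

FedFun (Anonymous, n.d.) develops this idea by applying the proximal gradient method to the sum of the client risks plus a disagreement penalty with coefficient $\lambda$. Its main result has two parts. The iterates converge linearly to the penalized solutions (Theorem 2 there), and these lie within $O(1/\lambda)$ of the consensus solutions (Theorem 3 there). Both parts require quadratic risks whose Hessians commute and have a spectral gap, which excludes the hinge, absolute and logistic losses. Moreover, accuracy $\varepsilon$ calls for $\lambda$ of order $1/\varepsilon$, and the step size must shrink in proportion.

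General-purpose optimal methods remove the bias, but their cost is proportional to $\sqrt\kappa$ for smooth risks and to $1/\varepsilon$ for nonsmooth ones. Function space has a structure that these methods do not use: a typical risk is an integral of convex functions of single predictions. We call such risks *separable*. Every problem covered by the FedFun rate is separable.

**Contributions:** We keep the local learning problem of FedFun and replace the outer iteration. The new iteration is built from steps that never move any prediction past its optimal value, even when the step size is far too large. This lets one schedule serve all curvature scales at once, with the following consequences.

- **Exact convergence beyond quadratics.** For smooth separable risks, the dependence on the condition number is logarithmic, and only the aggregate risk needs a growth condition (Theorem 1).
- **Arbitrary convex losses.** Separability alone gives cost $O(n\log^2(1/\varepsilon))$ (Theorem 2). This covers the hinge, quantile and logistic losses and, through a surrogate, multiclass cross-entropy.
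- **Few rounds and matching lower bounds.** Both results have parallel versions that take $\tilde O(\sqrt\tau)$ rounds, where $\tilde O$ hides logarithms. Theorem 3 gives lower bounds on calls and on rounds.

## 2 Related Work

Besides FedFun, function space methods include decentralized kernel learning (Koppel et al., 2018), federated functional gradient boosting (Shen et al., 2022) and consensus by distillation (Taya et al., 2022). Most recently, Taya et al. (2026) propose a function space version of ADMM, supported by experiments and a control-theoretic interpretation.

The best applicable rates that we know come from general convex optimization. Woodworth & Srebro (2016) determine the complexity of minimizing a sum with gradient and proximal oracles. Randomization improves the dependence on $n$ there, but the dependence on $\kappa$ and $1/\varepsilon$ stays polynomial. Arjevani & Shamir (2015) and Scaman et al. (2017; 2018) give the corresponding bounds on rounds. Refinements in terms of the aggregate condition number retain the factor $\sqrt\kappa$ (Ye et al., 2023; Yarmoshik & Klimenko, 2026). The table compares these rates with ours on a graph of diameter $\Delta$, omitting constants and problem scales.

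| Method | Risks | Local calls | Rounds |
|---|---|---|---|
| FedFun guarantee | commuting quadratics with a gap | $\tilde O(\mathrm{poly}(n,\kappa)/\varepsilon)$ | $\tilde O(\mathrm{poly}(n,\kappa)/\varepsilon)$ |
| General, deterministic | smooth, strongly convex | $\tilde O(n\sqrt\kappa)$ | $\tilde O(\Delta\sqrt\kappa)$ |
| General, deterministic | Lipschitz | $n/\varepsilon$ | $\Delta/\varepsilon$ |
| Theorem 1 | separable, smooth, with growth | $n\log\kappa\log(\kappa/\varepsilon)$ | $\sqrt\tau\log^4\kappa\log(\kappa/\varepsilon)$ |
| Theorem 2 | separable | $n\log^2(1/\varepsilon)$ | $\sqrt\tau\log^5(1/\varepsilon)$ |

One can always arrange $\tau\le4n\Delta$. The general lower bounds use non-separable risks, so they do not conflict with our results.

The closest technique is the alternating direction implicit (ADI) method. For commuting *linear* operators, geometric parameter cycles classically give a logarithmic dependence on the condition number (Peaceman & Rachford, 1955; Douglas, 1962; Wachspress, 1962). Our sequential step is the stabilizing correction scheme of Douglas & Rachford (1956), written for $n$ nonlinear operators. Its gradient correction also appears in DANE (Shamir et al., 2014). For nonlinear problems, the standard splitting analyses give rates polynomial in the condition number (Lions & Mercier, 1979; Pathak & Wainwright, 2020). To our knowledge, the logarithmic rate for nonlinear problems and the parallel step are new. The classical proof multiplies error factors on each eigenspace and is unavailable here, so we use monotonicity instead.

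Several supporting ideas are borrowed. Theorem 2 uses the standard reductions by Moreau smoothing and regularization, and Theorem 3 places pairs of clients on orthogonal subspaces. Both devices appear in Woodworth & Srebro (2016). The link between ADI and low-rank approximation of Cauchy matrices is described by Beckermann & Townsend (2017). Our round lower bound rests on the polynomial method of Nisan & Szegedy (1994). The scale $\sqrt\tau$ was suggested by its role in quantum walk search (Belovs, 2013).

## 3 Method

We fix the cost model, describe two ways of taking a step, and then give the schedule.

### 3.1 Consensus Learning in Function Space

There are $n\ge2$ clients on a connected graph of diameter $\Delta$. Client $i$ holds a convex risk $R_i$ on a real Hilbert space $\mathcal H$. The goal is to minimize $\bar R=\sum_iR_i$, whose set of minimizers is denoted $H^*$. The local learning problem is

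$$\operatorname{prox}_{tR_i}(v)=\arg\min_{h\in\mathcal H}\ R_i[h]+\frac1{2t}\|h-v\|^2 .$$

A FedFun update has this form, with $v$ a linear combination of neighboring models.

A *local call* is one evaluation of $\operatorname{prox}_{tR_i}$ or $\nabla R_i$. A *transmission* sends one element of $\mathcal H$ across one edge. In a *round*, all clients may transmit to their neighbors.

The method takes two parameters $\mu,\beta>0$, specified in Assumption 2, and we write $\kappa=\beta/\mu\ge2$. A step of size $t$ starts from a model $h$ held by all clients. They compute $g_i=\nabla R_i[h]$ and obtain $g=\sum_ig_i$ along a breadth-first spanning tree. Each client then works with its corrected risk

$$D_i[d]=R_i[h+d]-R_i[h]-\langle g_i,d\rangle .$$

Since $\operatorname{prox}_{tD_i}(v)=\operatorname{prox}_{tR_i}(h+v+tg_i)-h$, a proximal step on $D_i$ is one local call.

### 3.2 A Sequential Step

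The clients take turns shortening a gradient step:

$$d_0=-tg,\qquad d_i=\operatorname{prox}_{tD_i}(d_{i-1})\quad(i=1,\dots,n),\qquad h^+=h+d_n. \tag{1}$$

Number the clients in depth-first order along the tree. Including the sum $g$ and the broadcast of $h^+$, the step costs $2n$ local calls and at most $4(n-1)$ transmissions.

### 3.3 A Parallel Step

Give the edges nonnegative weights with connected support. Let $L$ be the weighted Laplacian, scaled to have trace one, and let $L^+$ be its pseudoinverse. Put

$$\pi_i=L_{ii},\qquad \tau=\max_{i,j}\ (\mathbf e_i-\mathbf e_j)^\top L^+(\mathbf e_i-\mathbf e_j).$$

Thus $\tau$ is the largest commute time of the associated random walk (Chandra et al., 1996). Equal weights on a breadth-first tree give $\tau\le4n\Delta$.

For any weights, $\Delta^2\le\tau/2$. Indeed, the vector $z$ of hop distances from a client satisfies $(z_i-z_j)^2\le\tau z^\top Lz\le\tau/2$.

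Given a proposed displacement $c\in\mathcal H$, the clients approximately minimize

$$\sum_i\Big(tD_i[d_i]+\frac{\pi_i}2\|d_i-c\|^2\Big)+\frac\tau2\sum_{i,j}L_{ij}\langle d_i,d_j\rangle. \tag{2}$$

This is a FedFun relaxation whose penalty does not depend on the target accuracy. Set

$$B=\lceil\log_{3/2}\kappa\rceil,\qquad Q=1+2\tau,\qquad N=\lceil2\sqrt Q\ln(3B\kappa)\rceil .$$

Starting from $d_i^0=v_i^0=0$, the clients run $N$ rounds of the proximal gradient method with momentum:

$$
\begin{aligned}
d_i^{s+1}&=\operatorname{prox}_{\frac t{Q\pi_i}D_i}\Big(v_i^s-\frac1Q\Big(v_i^s-c+\frac\tau{\pi_i}\sum_jL_{ij}v_j^s\Big)\Big),\\
v_i^{s+1}&=d_i^{s+1}+\frac{\sqrt Q-1}{\sqrt Q+1}\,(d_i^{s+1}-d_i^s).
\end{aligned}\tag{3}
$$

They then compute and broadcast $\tilde T(c)=\sum_i\pi_id_i^N$ along the tree. The parallel step applies this map $B$ times:

$$\tilde c_0=-tg,\qquad \tilde c_{l+1}=\tilde T(\tilde c_l)\quad(0\le l<B),\qquad h^+=h+\frac{\tilde c_B}4-\frac g{4\beta}. \tag{4}$$

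It takes $O(B(N+\Delta))=O(\sqrt\tau\log^2\kappa)$ rounds.

### 3.4 The Schedule

Let $\theta=1/2$ for the sequential step and $\theta=1/(2B)$ for the parallel step. A *cycle* consists of $J$ steps of sizes

$$t_j=\frac1\mu\Big(\frac{31}{32}\Big)^j,\qquad j=0,\dots,J-1,\qquad J=\lceil32\ln(4\kappa/\theta)\rceil. \tag{5}$$

We write $h^k$ for the common model after $k$ cycles. The numerical constants are not optimized.

## 4 Convergence

We first treat smooth risks, then remove the conditioning assumptions, and finally give lower bounds. Proofs not given in this section are in Appendix A.

**Notation.**

- $\operatorname{dist}(v,S)$ is the distance from $v$ to a set $S$, in $\mathcal H$ or in $\mathbb R$.
- A prime denotes the derivative with respect to the scalar prediction.
- Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Assumption 1 (separability).** After a unitary identification of $\mathcal H$ with $L^2(\mathcal X,m)$, where $m$ is $\sigma$-finite,

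$$R_i[h]=\int_{\mathcal X}r_i(x,h(x))\,dm(x).$$

Here $r_i:\mathcal X\times\mathbb R\to[0,\infty)$ is measurable in its first argument and convex in its second, and $R_i[0]<\infty$.

The algorithm does not need to know the identification.

**Assumption 2 (conditioning).** For almost every $x$, the function $f_x=\sum_ir_i(x,\cdot)$ has a $\beta$-Lipschitz derivative and a nonempty set of minimizers $S_x$. Moreover, $|f_x'(y)|\ge\mu\operatorname{dist}(y,S_x)$ for all $y\in\mathbb R$.

These assumptions are weaker than those of the FedFun rate. Commuting bounded positive Hessians $A_i$ are simultaneously unitarily equivalent to multiplication by functions $a_i\ge0$. If $u_i$ minimizes $R_i$, then up to an additive constant in the risk, $r_i(x,y)=\frac12a_i(x)(y-u_i(x))^2$. Assumption 2 then holds with $\mu$ the spectral gap of $\sum_iA_i$ and any $\beta\ge\|\sum_iA_i\|$.

The first lemma reduces the analysis to the real line.

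**Lemma 1.** *Under Assumption 1, each $R_i$ is proper, convex and lower semicontinuous, and $\operatorname{prox}_{tR_i}(v)(x)=\operatorname{prox}_{tr_i(x,\cdot)}(v(x))$ almost everywhere. If Assumption 2 also holds, then $\nabla R_i[h](x)=r_i'(x,h(x))$, the set $H^*=\{h\in\mathcal H:h(x)\in S_x\text{ a.e.}\}$ is nonempty, and*

$$\operatorname{dist}(h,H^*)^2=\int\operatorname{dist}(h(x),S_x)^2\,dm\le\frac{\|\nabla\bar R[h]\|^2}{\mu^2},\qquad \bar R[h]-\min\bar R\le\frac{\|\nabla\bar R[h]\|^2}\mu. \tag{6}$$

Both steps therefore act separately at each $x$. Fix $x$ and drop it from the notation. For a prediction $y$ with $f'(y)=-G\le0$, define

$$\varphi_i(d)=r_i'(y+d)-r_i'(y),\qquad \varphi=\sum_i\varphi_i .$$

These functions are nondecreasing and vanish at zero. We call a move from $y$ to $y+d$ *$(t,\theta)$-admissible* if

1. $d\ge0$ and $\varphi(d)\le G$, and
2. $d\ge tG/8$ whenever $\varphi(tG)\le\theta G$.

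For $f'(y)>0$, the definition is obtained by reflecting the real line, an operation with which both steps commute.

Condition 1 forbids overshooting. Condition 2 asks for progress only when the derivative changes little along the whole gradient step.

**Lemma 2.** *For every $t>0$, the sequential step is $(t,1/2)$-admissible.*

*Proof.* Equation (1) reads $d_0=tG$ and $d_i+t\varphi_i(d_i)=d_{i-1}$. Hence $0\le d_n\le\dots\le d_0$. Summing over $i$ gives

$$d_n+t\sum_i\varphi_i(d_i)=tG .$$

By monotonicity, $\varphi(d_n)\le\sum_i\varphi_i(d_i)\le G$. If $\varphi(tG)\le G/2$, then $\sum_i\varphi_i(d_i)\le G/2$, so $d_n\ge tG/2$. □

The parallel step has the same property, by a maximum principle for (2) and an effective resistance estimate.

**Lemma 3.** *For $0<t\le1/\mu$, the parallel step is $(t,1/(2B))$-admissible.*

The next lemma shows that a cycle of admissible moves behaves like a bisection search for a point with a smaller derivative, although it never makes a comparison. We allow an error after each move.

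**Lemma 4.** *Let $0<\theta\le1/2$ and take $t_j,J$ from (5). Suppose $y_{j+1}=y_j^++e_j$ for $0\le j<J$, where the move from $y_j$ to $y_j^+$ is $(t_j,\theta)$-admissible. Then*

$$|f'(y_J)|\le(1-\theta/2)\,|f'(y_0)|+2\beta\sum_{j<J}|e_j| .$$

*Proof.* Put $E_j=\sum_{l<j}|e_l|$ and $\Gamma=|f'(y_0)|+\beta E_J$. An admissible move does not increase $|f'|$, so $|f'(y_j)|\le\Gamma$ for all $j$. Let

$$Z=\{y:|f'(y)|\le(1-\theta)\Gamma\},\qquad \rho_j=\operatorname{dist}(y_j,Z).$$

The set $Z$ is a closed interval containing $S$. We claim that

$$\operatorname{dist}(y_j^+,Z)\le\max\{t_j\Gamma,\ \rho_j-t_j\Gamma/16\}. \tag{7}$$

By symmetry, assume $f'(y_j)=-G\le0$, and write $y_j^+=y_j+d$. Condition 1 gives $d\ge0$ and $f'(y_j^+)\le0$. Thus $y_j^+$ is not to the right of $Z$, and $\operatorname{dist}(y_j^+,Z)=\max\{\rho_j-d,0\}$. This proves (7) when $\rho_j\le t_j\Gamma$.

Otherwise both $y_j$ and $y_j+t_jG$ lie to the left of $Z$. Then $G>(1-\theta)\Gamma\ge\Gamma/2$, and

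$$\varphi(t_jG)=f'(y_j+t_jG)+G<G-(1-\theta)\Gamma\le\theta G .$$

Condition 2 gives $d\ge t_jG/8\ge t_j\Gamma/16$, which proves (7).

Assumption 2 gives $\rho_0\le\Gamma/\mu=t_0\Gamma$. Since $2t_j-t_j/16=2t_{j+1}$, induction with (7) yields $\rho_j\le2t_j\Gamma+E_j$ for all $j\le J$. Finally $t_J\le\theta/(4\beta)$, so

$$|f'(y_J)|\le(1-\theta)\Gamma+\beta\rho_J\le(1-\theta/2)\Gamma+\beta E_J .$$

Substituting the value of $\Gamma$ completes the proof. □

These lemmas give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, with either step and any $h^0\in\mathcal H$,*

$$|\nabla\bar R[h^{k+1}](x)|\le(1-\theta/2)\,|\nabla\bar R[h^k](x)|\quad\text{for almost every }x, \tag{8}$$

*and*

$$\operatorname{dist}(h^k,H^*)\le\kappa\,(1-\theta/2)^k\operatorname{dist}(h^0,H^*). \tag{9}$$

*For $0<\varepsilon\le1/2$, the distance to $H^*$ falls to $\varepsilon$ times its initial value within*

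- *$O(n\log\kappa\log(\kappa/\varepsilon))$ local calls and transmissions with the sequential step;*
- *$O(\sqrt\tau\log^4\kappa\log(\kappa/\varepsilon))$ rounds with the parallel step.*

*If the functions $r_i(x,\cdot)$ are quadratic, the factor $\kappa$ in (9) can be dropped, and $\log(\kappa/\varepsilon)$ becomes $\log(1/\varepsilon)$.*

*Proof.* Lemmas 1–4 give (8). Squaring and integrating shows that $\|\nabla\bar R[h^k]\|$ contracts by the same factor. Then (9) follows from (6) and $\|\nabla\bar R[h^0]\|\le\beta\operatorname{dist}(h^0,H^*)$.

In the quadratic case, $|f_x'(y)|=a(x)\operatorname{dist}(y,S_x)$ for some $a(x)\ge0$, and $S_x=\mathbb R$ where $a(x)=0$. So (8) contracts the distance itself.

For the costs, $\lceil(2/\theta)\ln(\kappa/\varepsilon)\rceil$ cycles suffice. Each has $J=O(\log\kappa)$ steps, whose costs were given in Sections 3.2 and 3.3. □

As in FedFun, the steps need not be exact. If step $j$ of a cycle has additive error $e_j\in\mathcal H$, Lemma 4 gives

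$$\|\nabla\bar R[h^{k+1}]\|\le(1-\theta/2)\|\nabla\bar R[h^k]\|+2\beta\sum_{j<J}\|e_j\| .$$

Proximal maps are nonexpansive, so errors in the $n$ learning problems of (1) contribute at most the sum of their norms to $\|e_j\|$.

Because $\kappa$ enters the cost only through its logarithm, we can afford to smooth and regularize an arbitrary risk.

**Theorem 2.** *Suppose Assumption 1 holds and $0<\varepsilon\le1/2$. Each of the following guarantees can be attained with $O(n\log^2(1/\varepsilon))$ local calls and transmissions, or alternatively in $O(\sqrt\tau\log^5(1/\varepsilon))$ rounds.*

*(a) Using only proximal calls and no constants of the risks, the clients obtain a common model $h$ and local models $h_i$ such that, for every $u\in\mathcal H$,*

$$\sum_i\Big(R_i[h_i]+\frac1{2\varepsilon}\|h_i-h\|^2\Big)\le\bar R[u]+\varepsilon\Big(\frac n2\|u\|^2+\bar R[0]\Big). \tag{10}$$

*For any $\Lambda$-Lipschitz functionals $C_i\le R_i$, and in particular for $C_i=R_i$ when the risks are $\Lambda$-Lipschitz, the common model satisfies*

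$$\sum_iC_i[h]\le\bar R[u]+\varepsilon\Big(\frac n2\|u\|^2+\bar R[0]+\frac n2\Lambda^2\Big). \tag{11}$$

*(b) If almost every $f_x$ has a $\beta$-Lipschitz derivative and $H^*\ne\emptyset$, the clients obtain a common model $h$ with $\bar R[h]-\min\bar R\le\varepsilon\beta\operatorname{dist}(0,H^*)^2$.*

For lower bounds we use the usual linear span model. In a *span method*, each client holds a subspace of $\mathcal H$, initially $\{0\}$. It enlarges this subspace by making local calls at its elements and by receiving elements of its neighbors' subspaces. We allow $t=\infty$ in a proximal call, meaning projection onto $\arg\min R_i$. The output must lie in some client's subspace.

All choices may be adaptive, random, or informed by the whole instance. Our methods and distributed ADMM are span methods when started at zero. So is FedFun when started at the minimum-norm local minimizers.

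**Theorem 3.** *Each of the following holds for some instance that satisfies Assumptions 1 and 2 and has a unique minimizer $h^*\ne0$.*

*(a) Let $\kappa\ge2$ and $0<\varepsilon\le1/25$. On any graph, a span method needs at least $\frac1{500}\,n\ln\kappa\ln(1/\varepsilon)$ local calls to output $h$ with $\|h-h^*\|\le\varepsilon\|h^*\|$.*

*(b) Suppose the graph contains $p$ clients at pairwise distance at least $\rho\ge1$, and $\kappa\ge3p+1$. Even with unlimited local calls, a span method needs at least $\rho(\sqrt{p/6}-2)$ rounds to output $h$ with $\|h-h^*\|\le\|h^*\|/10$.*

By part (a), the number of calls in Theorem 1 is optimal up to a constant when $\varepsilon\le\min\{1/\kappa,1/25\}$. The number in Theorem 2(b) is also optimal for small $\varepsilon$. To see this, use part (a) with accuracy $\delta=(2\varepsilon)^{1/3}$ and $\kappa=1/\delta$. The instance is $\mu$-strongly convex, so an error above $\delta\|h^*\|$ forces an excess risk above $\varepsilon\beta\|h^*\|^2$.

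For $\kappa\ge3n+1$, part (b) gives $\Omega(\sqrt n+\Delta)$ rounds on every sufficiently large graph: use either all clients or 54 clients spaced along a diameter. Our round bounds are therefore optimal up to logarithms whenever $\tau=\tilde O(n+\Delta^2)$. This includes rings, tori with equal sides, stars, bounded-degree expanders and complete graphs. Using the leaves of a star whose edges are replaced by paths of length $\Delta/2$ shows that the general bound $\tilde O(\sqrt{n\Delta})$ is also tight in the worst case.

## 5 Examples

Following FedFun, consider risks smoothed by a probability kernel $k$ on an input domain $\mathcal X_0$:

$$R_i[h]=\sum_j\int_{\mathcal X_0}k(x,x_{ij})\,\ell(h(x),y_{ij})\,dx .$$

Assumption 1 holds for every finite, nonnegative convex loss $\ell$ of a scalar prediction. It also holds for sums of such losses over $q$ outputs, with $\mathcal X=\mathcal X_0\times[q]$.

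### 5.1 Smoothed Squared Error

The aggregate curvature at $x$ is $2\sum_{i,j}k(x,x_{ij})$. With a common box kernel, we may take $\kappa$ to be the total number of samples. The number of calls is then logarithmic in the sample size and independent of the input dimension and the kernel radius. Bounded kernels that decay continuously to zero need not give a spectral gap, and Theorem 2 covers them.

### 5.2 Hinge, Quantile and Logistic Losses

These losses are 1-Lipschitz, so $R_i$ is Lipschitz with constant $\|\sum_jk(\cdot,x_{ij})\|_{L^2}$. For square-integrable kernels, (11) bounds the risk of the common model against every comparator. No minimizer is required. This matters for the logistic loss, whose optimal prediction is infinite wherever only one class is present.

### 5.3 Multiclass Cross-Entropy

The loss $\ell_{\rm CE}(v,y)=\ln\sum_ce^{v_c}-v_y$ couples the outputs. As in the multinomial-Poisson transformation (Baker, 1994), let the clients train instead with

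$$\ell(v,y)=(e^{v_y}-v_y-1)+\sum_{c\ne y}e^{v_c},$$

which satisfies Assumption 1. Since $\ln s\le s-1$, we have $\ell_{\rm CE}\le\ell$, with equality when $\sum_ce^{v_c}=1$.

Let $\mathcal X_0$ be bounded and the kernel square-integrable. The cross-entropy risks $C_i\le R_i$ are then Lipschitz. For any $u\in\mathcal H$, the normalized model $u_c^\circ=u_c-\ln\sum_{c'}e^{u_{c'}}$ lies in $\mathcal H$ and satisfies $R_i[u^\circ]=C_i[u]$. Applying (11) to $u^\circ$ bounds the excess cross-entropy of $h$ over $u$ by $\varepsilon$ times a constant that depends only on $u$ and the problem. The cost is $O(n\log^2(1/\varepsilon))$ calls.

## 6 Discussion

Separability is enough for polylogarithmic cost in function space. Quadratic structure, smoothness and spectral gaps are not needed. Some structural assumption is necessary, since the general lower bounds cited in Section 2 are polynomial.

Our guarantees are for a modified outer iteration, which uses a fixed spanning tree and transmits sums of gradients or model differences. Like the FedFun analysis, they count an element of $\mathcal H$ as one message. We have not studied the cost of representing these elements, their privacy, or empirical performance.

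The lower bounds apply to span methods. Clients who know the representation in Assumption 1 and can apply arbitrary nonlinear operations at every input could run a separate bisection at each $x$, which falls outside that model. Our methods use only local calls and linear combinations with coefficients fixed in advance.

Two quantitative questions remain open. We do not know whether $\log(\kappa/\varepsilon)$ can be replaced by $\log(1/\varepsilon)$ in Theorem 1 for non-quadratic risks, nor the optimal logarithmic factors in the number of rounds.

## References

Anonymous. Decentralized federated learning with function space regularization. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

S. G. Baker. The multinomial-Poisson transformation. *The Statistician*, 43:495–504, 1994.

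A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.

A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 6:312–340, 1996.

J. Douglas. Alternating direction methods for three space variables. *Numer. Math.*, 4:41–63, 1962.

J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. *Trans. Amer. Math. Soc.*, 82:421–439, 1956.

A. Koppel, S. Paternain, C. Richard, and A. Ribeiro. Decentralized online learning with kernels. *IEEE Trans. Signal Process.*, 66, 2018.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

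N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 3:28–41, 1955.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Shen, H. Hassani, S. Kale, and A. Karbasi. Federated functional gradient boosting. *AISTATS*, 2022.

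A. Taya, T. Nishio, M. Morikura, and K. Yamamoto. Decentralized and model-free federated learning: Consensus-based distillation in function space. *IEEE Trans. Signal Inf. Process. Netw.*, 8, 2022.

A. Taya, Y. Nishiyama, and K. Sezaki. Function-space ADMM for decentralized federated learning: A control theoretic perspective. arXiv:2605.09356, 2026.

E. L. Wachspress. Optimum alternating-direction-implicit iteration parameters for a model problem. *J. SIAM*, 10:339–350, 1962.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

H. Ye, L. Luo, Z. Zhou, and T. Zhang. Multi-consensus decentralized accelerated gradient descent. *JMLR*, 24, 2023.

## A Proofs

### Proof of Lemma 1

Convexity and properness are immediate, and lower semicontinuity follows from Fatou's lemma.

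Let $w(x)=\operatorname{prox}_{tr_i(x,\cdot)}(v(x))$. This function is measurable, because $w(x)\le a$ exactly when $a+t\,\partial_+r_i(x,a)\ge v(x)$, where $\partial_+$ is the right derivative. Comparison with the prediction zero gives $(w-v)^2\le2t\,r_i(\cdot,0)+v^2$, so $w\in L^2$. Since $w$ minimizes the integrand at every point, it equals $\operatorname{prox}_{tR_i}(v)$.

Now suppose Assumption 2 holds. The right derivatives of the $r_i(x,\cdot)$ are nondecreasing and sum to $f_x'$. Each is therefore $\beta$-Lipschitz, and each $r_i(x,\cdot)$ is differentiable. Nonnegativity implies $|r_i'(x,0)|^2\le2\beta r_i(x,0)$, so $r_i'(\cdot,h(\cdot))\in L^2$ for all $h\in L^2$. The first-order Taylor remainder of $R_i$ in a direction $d$ is at most $\beta\|d\|^2/2$, which proves the gradient formula.

Let $u(x)$ be the projection of $h(x)$ onto $S_x$. It is measurable, being the limit of scalar gradient descent on $f_x$ from $h(x)$ with step $1/\beta$. Assumption 2 gives $|u-h|\le|\nabla\bar R[h]|/\mu$, so $u\in L^2$. As $u$ minimizes the aggregate integrand almost everywhere, this proves the description of $H^*$ and the first part of (6). The second part follows from $\bar R[h]-\bar R[u]\le\langle\nabla\bar R[h],h-u\rangle$. □

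### Proof of Lemma 3

We work at a fixed $x$ with $f'(y)=-G\le0$. For $c\in\mathbb R$, let $d=d(c)\in\mathbb R^n$ be the exact minimizer of the scalar version of (2), and put $T(c)=\sum_i\pi_id_i$. The optimality conditions are

$$\pi_i(d_i-c)+t\varphi_i(d_i)+\tau(Ld)_i=0,\qquad i=1,\dots,n. \tag{12}$$

**One exact pass.** Let $c\ge0$. If the largest $d_i$ exceeded $c$, the left side of (12) would be positive at that index. If the smallest were negative, the left side would be negative there. Hence $0\le d_i\le c$ for all $i$. Summing (12) gives

$$\delta:=c-T(c)=t\sum_i\varphi_i(d_i)\ge0. \tag{13}$$

By (12), $\tau Ld$ is the difference of the nonnegative vectors $(\pi_i(c-d_i))_i$ and $(t\varphi_i(d_i))_i$, each of total mass $\delta$. It is therefore $\delta$ times a convex combination of vectors $\mathbf e_a-\mathbf e_b$. The Cauchy–Schwarz inequality gives $|(\mathbf e_i-\mathbf e_j)^\top L^+(\mathbf e_a-\mathbf e_b)|\le\tau$. Since $d_i-d_j=(\mathbf e_i-\mathbf e_j)^\top L^+Ld$, we obtain $|d_i-d_j|\le\delta$, and so

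$$\min_id_i\ge T(c)-\delta=2T(c)-c. \tag{14}$$

**Repeated exact passes.** Put $c_0=tG$ and $c_{l+1}=T(c_l)$. This sequence is nonnegative and nonincreasing. We claim that

$$\varphi(c_B/2)\le G. \tag{15}$$

Suppose first that $c_{l+1}\ge\frac23c_l$ for some $l<B$. By (14), every coordinate of $d(c_l)$ is at least $c_{l+1}/2\ge c_B/2$. Then (13) gives $t\varphi(c_B/2)\le c_l-c_{l+1}\le tG$.

If there is no such $l$, then $c_B\le(2/3)^BtG\le G/\beta$. In that case (15) holds because $\varphi$ is $\beta$-Lipschitz.

Also, by (13), each pass decreases $c_l$ by at most $t\varphi(tG)$. Therefore

$$\varphi(tG)\le\frac G{2B}\quad\Longrightarrow\quad c_B\ge\frac{tG}2. \tag{16}$$

**Approximate passes.** We use Theorem 10.42 of Beck (2017). It concerns a function $\Psi$ on a Euclidean space that is the sum of a 1-strongly convex, $Q$-smooth function and a proper closed convex function. The proximal gradient method with step $1/Q$ and momentum $(\sqrt Q-1)/(\sqrt Q+1)$ then satisfies

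$$\Psi(d^N)-\Psi(d^*)\le(1-Q^{-1/2})^N\Big(\Psi(d^0)-\Psi(d^*)+\tfrac12\|d^0-d^*\|^2\Big),$$

where $d^*$ is the minimizer.

Equip $\mathbb R^n$ with the norm $\|d\|_\pi^2=\sum_i\pi_id_i^2$. Since $d^\top Ld\le2\|d\|_\pi^2$, the function $\frac12\|d-c\mathbf 1\|_\pi^2+\frac\tau2d^\top Ld$ is 1-strongly convex and $Q$-smooth in this norm. Iteration (3) is exactly the above method for the objective $\Psi$ in (2).

For $c$ of either sign, we have $\Psi(0)=c^2/2$, $\Psi\ge0$ and $\|d(c)\|_\pi\le|c|$. Strong convexity then gives $\frac12\|d^N-d(c)\|_\pi^2\le e^{-N/\sqrt Q}c^2$. By the choice of $N$,

$$|\tilde T(c)-T(c)|\le\xi|c|,\qquad \xi=\frac1{2B\kappa}.$$

The vector $d(c)$ is the value at $c\mathbf 1$ of a proximal map for $\|\cdot\|_\pi$, and $\|\mathbf 1\|_\pi=1$. Hence $T$ is 1-Lipschitz. It follows that $|\tilde c_{l+1}-c_{l+1}|\le(1+\xi)|\tilde c_l-c_l|+\xi c_0$, and so

$$|\tilde c_B-c_B|\le\big((1+\xi)^B-1\big)tG\le2B\xi\,tG\le G/\beta .$$

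**Conclusion.** The displacement in (4) is $\hat d=\tilde c_B/4+G/(4\beta)$. It satisfies

$$\frac{c_B}4\le\hat d\le\frac{c_B}4+\frac G{2\beta}\le\max\Big\{\frac{c_B}2,\frac G\beta\Big\}.$$

Condition 1 follows from (15) and $\varphi(G/\beta)\le G$. Condition 2 follows from (16). □

### Proof of Theorem 2

In both parts we apply Theorem 1 to modified risks $\hat R_i$, starting at zero and running $\lceil(4/\theta)\ln(1/\varepsilon)\rceil$ cycles. Write $\hat R=\sum_i\hat R_i$, and let $\hat\mu$ be its growth constant. By (8) and (6), the output $h$ satisfies

$$\hat R[h]-\min\hat R\le\varepsilon^4\,\|\nabla\hat R[0]\|^2/\hat\mu. \tag{17}$$

The modified condition number will be at most $1+\varepsilon^{-2}$, which gives the stated costs.

**(a)** Define

$$R_i^\varepsilon[h]=\min_v\Big(R_i[v]+\frac{\|v-h\|^2}{2\varepsilon}\Big),\qquad \hat R_i[h]=R_i^\varepsilon[h]+\frac\varepsilon2\|h\|^2 .$$

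By Lemma 1, $R_i^\varepsilon$ is the integral of the scalar Moreau envelopes. These are nonnegative and convex, and their derivatives are $1/\varepsilon$-Lipschitz. So the $\hat R_i$ satisfy Assumptions 1 and 2 with $\hat\mu=n\varepsilon$ and $\hat\beta=n(\varepsilon+1/\varepsilon)$.

Each local call for $\hat R_i$ needs one proximal call for $R_i$, by the standard identities

$$\nabla\hat R_i[v]=\frac{v-\operatorname{prox}_{\varepsilon R_i}(v)}\varepsilon+\varepsilon v,\qquad \operatorname{prox}_{t\hat R_i}(v)=\frac{\varepsilon w+s\operatorname{prox}_{(s+\varepsilon)R_i}(w)}{s+\varepsilon},$$

where $s=t/(1+t\varepsilon)$ and $w=v/(1+t\varepsilon)$.

Nonnegativity of $R_i$ gives $\|\operatorname{prox}_{\varepsilon R_i}(0)\|^2\le2\varepsilon R_i[0]$. Hence $\|\nabla\hat R[0]\|^2\le2n\bar R[0]/\varepsilon$, and the right side of (17) is at most $2\varepsilon^2\bar R[0]\le\varepsilon\bar R[0]$.

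Set $h_i=\operatorname{prox}_{\varepsilon R_i}(h)$. The left side of (10) equals $\sum_iR_i^\varepsilon[h]$, which is at most $\hat R[h]\le\hat R[u]+\varepsilon\bar R[0]$. Since $R_i^\varepsilon\le R_i$, this proves (10). Inequality (11) then follows from

$$C_i[h]\le R_i[h_i]+\Lambda\|h_i-h\|\le R_i[h_i]+\frac{\|h_i-h\|^2}{2\varepsilon}+\frac{\varepsilon\Lambda^2}2 .$$

**(b)** Take $\hat R_i[h]=R_i[h]+\varepsilon\beta\|h\|^2/(2n)$, so that $\hat\mu=\varepsilon\beta$ and $\hat\beta=(1+\varepsilon)\beta$. Let $u$ be the minimum-norm element of $H^*$. Then $\|\nabla\hat R[0]\|\le\beta\|u\|$, and (17) gives

$$\bar R[h]-\bar R[u]\le(\varepsilon/2+\varepsilon^3)\beta\|u\|^2\le\varepsilon\beta\|u\|^2 .\qquad\square$$

### Proof of Theorem 3(a)

**The instance.** Put

$$\eta=\frac{2\pi^2}{\ln(1/\varepsilon)}\le2\pi,\qquad M=\Big\lceil\frac{\ln\kappa}\eta\Big\rceil,\qquad a_j=\frac\mu2e^{(j-1)\eta}\quad(j\in[M]).$$

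Form $P=\lfloor n/2\rfloor$ disjoint pairs of clients. Let $\mathcal X$ consist of one block $[M]^2$ for each pair, with counting measure. At the point $(j,l)$ of its block, the first client of a pair has loss $\frac{a_j}2(y-\sqrt{a_l/a_j})^2$ and the second has loss $\frac{a_l}2y^2$. All other losses vanish on that block.

The aggregate curvature $a_j+a_l$ lies in $[\mu,\beta]$. On each block, $h^*$ is the matrix

$$W_{jl}=\frac{\sqrt{a_ja_l}}{a_j+a_l}=\frac12\operatorname{sech}\frac{(j-l)\eta}2 .$$

**Singular values.** The eigenvalues of the symmetric Toeplitz matrix $2W$ lie between the extreme values of its symbol. By Poisson summation, the symbol is

$$\sum_{j\in\mathbb Z}\operatorname{sech}(j\eta/2)\cos(j\vartheta)=\frac{2\pi}\eta\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi k)}\eta,\qquad|\vartheta|\le\pi .$$

The term $k=0$ shows that it is at least $(2\pi/\eta)e^{-\pi^2/\eta}$. Comparing the left side with an integral shows that it is at most $1+2\pi/\eta\le4\pi/\eta$. Thus

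$$\sigma_{\min}(W)/\sigma_{\max}(W)\ge\sqrt\varepsilon/2. \tag{18}$$

**Rank.** Fix a block, and suppose its first client has made $s$ calls. We claim that there is a polynomial $q$ of degree at most $s$, positive on $(0,\infty)$, such that every vector held by any client has on this block the form

$$v_{jl}=\frac{\sqrt{a_j}}{q(a_j)}\sum_{b=0}^sa_j^{\,b}\,w_b(l) \tag{19}$$

for some functions $w_b$. This holds initially with $q=1$.

The space (19) contains $\sqrt{a_ja_l}$, because $\deg q\le s$. Calls by the other clients multiply the block by a function of $l$ and so preserve the space. A call by the first client returns either

$$a_jv_{jl}-\sqrt{a_ja_l}\qquad\text{or}\qquad\frac{v_{jl}/t+\sqrt{a_ja_l}}{a_j+1/t}.$$

In the first case keep $q$, and in the second replace $q(a)$ by $(a+1/t)q(a)$. The new vector and all earlier ones then have the form (19) with $s+1$ in place of $s$. This proves the claim. In particular, the output has rank at most $s+1$ on this block.

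**Counting.** Suppose that fewer than $PM/8$ calls are made. If $M<4$, more than half of the first clients make no call. The output vanishes on their blocks, so its relative error is at least $1/\sqrt2$.

If $M\ge4$, at least half of the first clients make at most $M/4$ calls. The output has rank at most $M/2$ on their blocks. By the Eckart–Young theorem and (18),

$$\frac{\|h-h^*\|^2}{\|h^*\|^2}\ge\frac{(P/2)(M/2)\,\sigma_{\min}(W)^2}{PM\,\sigma_{\max}(W)^2}\ge\frac\varepsilon{16}>\varepsilon^2 .$$

So at least $PM/8\ge n\ln\kappa\ln(1/\varepsilon)/(48\pi^2)$ calls are needed, and $48\pi^2<500$. □

### Proof of Theorem 3(b)

We may assume $\sqrt{p/6}>2$. Number the distinguished clients $1,\dots,p$, and take $\mathcal X=\{0,1\}^p$ with a measure to be chosen below. Give client $i\le p$ the loss $\frac32x_iy^2$, and add $\frac12(y-1)^2$ to the loss of client 1. All other losses are zero. The aggregate curvature lies in $[1,3p+1]$, and $h^*(x)=1/(1+3|x|)$, where $|x|=\sum_ix_i$.

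A call by client $i\le p$ maps $v$ to $(\alpha_0+\alpha_1x_i)v+\alpha_2+\alpha_3x_i$ for some scalars $\alpha_0,\dots,\alpha_3$. A call by any other client returns $v$ or zero. By induction, every vector held by client $j$ after $K$ rounds is a linear combination of monomials $\prod_{i\in I}x_i$ such that the clients in $I$ lie on one walk of length at most $K$ ending at $j$. The output is thus a polynomial of degree at most $1+K/\rho$.

Nisan & Szegedy (1994) prove that a real polynomial within $1/3$ of the OR function at every point of $\{0,1\}^p$ has degree at least $\sqrt{p/6}$. Let $b$ be the largest integer with $b+1<\sqrt{p/6}$. Every polynomial $q$ of degree at most $b$ satisfies

$$\max_x|q(x)/h^*(x)-1|\ge1/9 .$$

Otherwise $3|x|\,q(x)$ would vanish at zero and lie in $(2/3,10/9)$ elsewhere, contradicting their bound.

The quantity $\mathbb E_\nu(q/h^*-1)^2$ is convex in $q$ and linear in the probability vector $\nu$, which ranges over a compact simplex. By the minimax theorem, there is a single $\nu$ for which it is at least $1/81$ for all $q$ of degree at most $b$.

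Choose the measure $m(\{x\})=\nu(x)/h^*(x)^2$. Then $\|h^*\|=1$, and $\|q-h^*\|\ge1/9$ for all such $q$. An error of at most $1/10$ therefore requires

$$1+K/\rho\ge b+1\ge\sqrt{p/6}-1,$$

which is the stated bound. □
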